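# Dykstra's algorithm in random order for finitely many monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke and Combettes proved that Dykstra's iteration for two maximal monotone operators converges to the resolvent of their sum at the starting point whenever that value exists, and that otherwise its correction terms blow up. We extend both conclusions to any number $m$ of operators, selected at random with uniform or nearly uniform probabilities. Each step still uses one resolvent, with no averaging or damping. Convergence is strong, almost sure and in mean square, and the blow-up holds in probability. In the convergent case the mean square error is $o(n^{-1/2})$, which is optimal even for two operators. In contrast, for $m\ge3$, every periodic order that visits all the operators produces divergence for some affine monotone operators on a Euclidean space.

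**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 47J25, 60J05, 65K05, 90C25.

**Keywords:** Dykstra's algorithm, maximal monotone operator, periodic control, random control, rate of convergence, resolvent

## 1 Introduction

We work in a real Hilbert space $(\mathcal H,\langle\cdot\mid\cdot\rangle)$, and convergence is in norm unless stated otherwise. We fix $m\ge2$ and write $I=\{1,\dots,m\}$.

Let $(A_i)_{i\in I}$ be maximal monotone operators on $\mathcal H$, let $A=\sum_{i\in I}A_i$, and let $z\in\mathcal H$. The problem is to compute $J_Az=(\mathrm{Id}+A)^{-1}z$ when only the resolvents $J_{A_i}$ are available. Given a *control* sequence $(i_n)_{n\in\mathbb N}$ in $I$, Dykstra's iteration starts from $x_0=z$ and from corrections $p_{1,0}=\dots=p_{m,0}=0$, and proceeds by

$$
\begin{cases}
x_{n+1}=J_{A_{i_n}}(x_n+p_{i_n,n})\\
p_{i_n,n+1}=x_n+p_{i_n,n}-x_{n+1}\\
p_{i,n+1}=p_{i,n}\quad(i\ne i_n).
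\end{cases}\tag{1.1}
$$

The classical result concerns projectors and allows any $m$.

**Theorem 1.1 (Boyle–Dykstra)** [6] *Suppose that the $A_i$ are the normal cone operators of closed convex sets with nonempty intersection $C$, and that the control is cyclic. Then $(x_n)$ converges to the projection of $z$ onto $C$.*

For two operators, monotonicity alone suffices.

**Theorem 1.2 (Bauschke–Combettes)** [3, Theorem 2.4] *Suppose that $m=2$ and that the control alternates.*

(i) *If $z\in\operatorname{ran}(\mathrm{Id}+A)$, then $x_n\to J_Az$.*

(ii) *If $z\notin\operatorname{ran}(\mathrm{Id}+A)$, then $\|p_{1,n}\|\to+\infty$ and $\|p_{2,n}\|\to+\infty$.*

The proof rests on the theory of compositions of two resolvents [5]. The published results for $m\ge3$ that we know of either restrict the operators or change the algorithm. For subdifferentials, (1.1) is block minimization of a dual objective [14, 15], and noncyclic and random controls have been studied in this setting [17, 18, 20, 21]. For general operators, Combettes [8] obtained a parallel variant, which evaluates and averages all $m$ resolvents at each step; see also [9, Section 8.4.5]. Other splitting schemes, deterministic or random, appear in [1, 10, 12]. The random block-coordinate forward–backward method of [11] applies to the dual inclusion with step sizes below $2/m$, whereas (1.1) corresponds to step size $1$.

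We show that Theorem 1.2 extends to the unmodified iteration (1.1) for every $m$ if "use the other operator" is read as "use one of the other operators, chosen uniformly at random". Conclusion (i) then holds almost surely and in mean square, and the analogue of (ii) holds in probability. This is proved in Section 2 for a class of controls that also contains independent uniform sampling. Section 3 gives the optimal rate in case (i). Section 4 shows that no periodic control works for all operators when $m\ge3$, and that random reshuffling and heavily biased sampling can fail when $m$ is large.

## 2 The resolvent of the sum of finitely many monotone operators

**Notation 2.1** The graph, range and set of zeros of an operator $B$ are $\operatorname{gra}B$, $\operatorname{ran}B$ and $\operatorname{zer}B$. We use the following standard facts [4]. The resolvents of maximal monotone operators are exactly the everywhere defined firmly nonexpansive maps. The graph of a maximal monotone operator is sequentially closed for weak–strong convergence. Adding an everywhere defined continuous monotone map preserves maximal monotonicity.

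The following assumption is in force in Sections 2 and 3.

**Assumption 2.2** The numbers $(\omega_i)_{i\in I}$ are positive, have sum $1$, and satisfy

$$(m-2)\max_{i\in I}\omega_i<1.\tag{2.1}$$

With $\underline\omega=\min_i\omega_i$, the number $\rho$ lies in $[1,1/(1-\underline\omega)]$. The control is a Markov chain with arbitrary initial law such that

$$\mathsf P(i_{n+1}=i\mid i_n=j)=\rho\,\omega_i\qquad(i\ne j).\tag{2.2}$$

Condition (2.1) holds for uniform weights, and for all weights if $m\le3$. The choice $\rho=1$ gives independent sampling. Uniform weights with $\rho=m/(m-1)$ give a uniform choice among the indices other than the last one. Note that $\rho\le2$.

**Notation 2.3** Set $\sigma=1/\max_i\omega_i$ and $\kappa=\sigma-m+2>0$. Equip $\mathcal H^m$ with the scalar product $\langle\mathbf p\mid\mathbf q\rangle=\sum_i\omega_i^{-1}\langle p_i\mid q_i\rangle$, and define

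$$S\mathbf p=\sum_ip_i,\qquad X\mathbf p=z-S\mathbf p,\qquad V(\mathbf p)=\|\mathbf p\|^2+\sigma\|S\mathbf p\|^2.$$

Since $\|S\mathbf p\|\le\|\mathbf p\|$ and $\sigma\le m$, we have $\|\mathbf p\|^2\le V(\mathbf p)\le(m+1)\|\mathbf p\|^2$. Set

$$T\mathbf p=\big((\mathrm{Id}-J_{A_i})(X\mathbf p+p_i)\big)_{i\in I},$$

and let $T_i\mathbf p$ be obtained from $\mathbf p$ by replacing $p_i$ with $(T\mathbf p)_i$. For $\varphi\colon\mathcal H^m\to\mathbb R$, set

$$U\varphi=\sum_i\omega_i\,\varphi\circ T_i\qquad\text{and}\qquad K\varphi=(1-\rho)\varphi+\rho\,U\varphi.$$

With $\mathbf p_n=(p_{i,n})_{i\in I}$, iteration (1.1) reads $\mathbf p_{n+1}=T_{i_n}\mathbf p_n$ and $x_n=X\mathbf p_n$. Each $\mathbf p_n$ takes finitely many values. The maps $T$ and $T_i$ are Lipschitz, and

$$(T\mathbf p)_i\in A_i(XT_i\mathbf p),\qquad (T\mathbf p)_i-p_i=X\mathbf p-XT_i\mathbf p.\tag{2.3}$$

In particular,

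$$\|T\mathbf p-\mathbf p\|^2\le\underline\omega^{-2}\sum_i\omega_i\|XT_i\mathbf p-X\mathbf p\|^2.\tag{2.4}$$

Since $T_i\mathbf p$ does not depend on $p_i$, we have $T_i^2=T_i$. Thus $T_{i_{n-1}}$ fixes $\mathbf p_n$, and (2.2) gives

$$\mathsf E\big(\varphi(\mathbf p_{n+1})\mid i_0,\dots,i_{n-1}\big)=(K\varphi)(\mathbf p_n)\qquad(n\ge1).\tag{2.5}$$

For $n\ge1$ we define a probability measure $\nu_n$ by

$$\nu_n(\varphi)=\mathsf E(U\varphi)(\mathbf p_n)=(1-\rho^{-1})\,\mathsf E\varphi(\mathbf p_n)+\rho^{-1}\,\mathsf E\varphi(\mathbf p_{n+1}).\tag{2.6}$$

As $U$ and $K$ commute, $\nu_{n+1}(\varphi)=\nu_n(K\varphi)$.

The dual problem is to find a zero of

$$M\colon\mathbf q\mapsto\prod_{i\in I}\omega_i\big(A_i^{-1}q_i-X\mathbf q\big).$$

This operator is maximal monotone on $\mathcal H^m$, being the sum of a product of maximal monotone operators and the gradient of $\|X\cdot\|^2/2$. A point $\mathbf q$ is a zero of $M$ exactly when $q_i\in A_i(X\mathbf q)$ for all $i$. Hence $\operatorname{zer}M\ne\varnothing$ if and only if $z\in\operatorname{ran}(\mathrm{Id}+A)$, and then $X\mathbf q=J_Az$ for every $\mathbf q\in\operatorname{zer}M$.

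We use $V$ as a Lyapunov function. For uniform weights it has the form introduced by Fercoq and Bianchi [13] for coordinate descent with long steps in convex minimization. No objective function is needed here.

**Proposition 2.4** *Let $\mathbf p,\mathbf p'\in\mathcal H^m$ and $(\mathbf q,\mathbf u)\in\operatorname{gra}M$. Then*

$$\sum_i\omega_iV(T_i\mathbf p-T_i\mathbf p')\le V(\mathbf p-\mathbf p')-\kappa\|X\mathbf p-X\mathbf p'\|^2,\tag{2.7}$$

$$\sum_i\omega_iV(T_i\mathbf p-\mathbf q)\le V(\mathbf p-\mathbf q)-\kappa\|X\mathbf p-X\mathbf q\|^2-2\langle T\mathbf p-\mathbf q\mid\mathbf u\rangle.\tag{2.8}$$

*Proof.* Let $\mathbf e,\mathbf e^1,\dots,\mathbf e^m\in\mathcal H^m$, where $\mathbf e^i$ differs from $\mathbf e$ at most in its $i$th component. Then $e^i_i-S\mathbf e^i=e_i-S\mathbf e$. Taking squared norms and summing over $i$ gives

$$\sum_i\big(\|e_i^i\|^2-\|e_i\|^2\big)=(m-2)\|S\mathbf e\|^2-\sum_i\|S\mathbf e^i\|^2+2\sum_i\langle e_i^i\mid S\mathbf e^i\rangle.$$

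The left side equals $\sum_i\omega_i\|\mathbf e^i\|^2-\|\mathbf e\|^2$. Therefore

$$\sum_i\omega_iV(\mathbf e^i)=V(\mathbf e)-\kappa\|S\mathbf e\|^2-\sum_i(1-\sigma\omega_i)\|S\mathbf e^i\|^2+2\sum_i\langle e_i^i\mid S\mathbf e^i\rangle,\tag{2.9}$$

where $1-\sigma\omega_i\ge0$.

For $\mathbf e=\mathbf p-\mathbf p'$ and $\mathbf e^i=T_i\mathbf p-T_i\mathbf p'$, monotonicity and (2.3) give $\langle e_i^i\mid S\mathbf e^i\rangle\le0$. This proves (2.7). For $\mathbf e=\mathbf p-\mathbf q$ and $\mathbf e^i=T_i\mathbf p-\mathbf q$, the inclusion $q_i\in A_i(X\mathbf q+u_i/\omega_i)$ gives $\langle e_i^i\mid S\mathbf e^i\rangle\le-\omega_i^{-1}\langle(T\mathbf p)_i-q_i\mid u_i\rangle$. This proves (2.8). □

Next we compare the process with its time shift by driving two copies with the same indices. Such couplings are a standard tool for random iterations; see [16].

**Proposition 2.5** *Let $l\ge1$ and set $\gamma_l=\mathsf EV(\mathbf p_{l+1}-\mathbf p_l)$. There are random vectors $\mathbf r_n$ and $\mathbf r_n'$ $(n\ge l)$, with laws $\nu_n$ and $\nu_{n+1}$ respectively, such that*

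$$\mathsf EV(\mathbf r_n-\mathbf r_n')+\rho\kappa\sum_{k=l}^{n-1}\mathsf E\|X\mathbf r_k-X\mathbf r_k'\|^2\le\gamma_l.\tag{2.10}$$

*Proof.* Let $(j_n)_{n\ge l}$ be a chain with transitions (2.2), independent of the control, such that $j_l$ has law $(\omega_i)$. Set

$$\mathbf r_n=T_{j_n}\cdots T_{j_l}\mathbf p_l,\qquad\mathbf r_n'=T_{j_n}\cdots T_{j_l}\mathbf p_{l+1}.$$

Both are fixed by $T_{j_n}$. As in (2.5), we get $\mathsf E\varphi(\mathbf r_n)=\nu_l(K^{n-l}\varphi)=\nu_n(\varphi)$, and likewise $\mathsf E\varphi(\mathbf r_n')=\nu_{n+1}(\varphi)$. For the same reason,

$$\mathsf EV(\mathbf r_{n+1}-\mathbf r_{n+1}')=(1-\rho)\,\mathsf EV(\mathbf r_n-\mathbf r_n')+\rho\,\mathsf E\sum_i\omega_iV(T_i\mathbf r_n-T_i\mathbf r_n').$$

Thus (2.7) gives both the case $n=l$ of (2.10) and the induction step. □

To handle the case $\operatorname{zer}M=\varnothing$, we compare (1.1) with the proximal point algorithm for $M$, using the following classical fact.

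**Theorem 2.6** [2] *Let $J$ be a firmly nonexpansive self-map of a Hilbert space. Then $(J^{n+1}q-J^nq)_{n\in\mathbb N}$ converges strongly for every $q$.*

**Proposition 2.7** *Either $\|\mathbf p_n\|\to+\infty$ in probability or $\inf_{l\ge1}\gamma_l=0$ (or both).*

*Proof.* Let $k_0=1$, and let the increments $k_{n+1}-k_n$ be Bernoulli variables of mean $1/\rho$, independent of each other and of the control. Set $\widehat{\mathbf p}_n=\mathbf p_{k_n}$. By (2.6),

$$\mathsf E\varphi(\widehat{\mathbf p}_{n+1})=\mathsf E(U\varphi)(\widehat{\mathbf p}_n).$$

Set $\mathbf q_n=J_M^n\mathbf 0$, $\mathbf d_n=\mathbf q_{n+1}-\mathbf q_n$, and

$$\delta_n=\|\mathbf d_n\|,\qquad D_n=\mathsf E\|\widehat{\mathbf p}_n-\mathbf q_n\|^2,\qquad b_n=\big(\mathsf E\|X\widehat{\mathbf p}_n-X\mathbf q_n\|^2\big)^{1/2}.$$

We have $(\mathbf q_{n+1},-\mathbf d_n)\in\operatorname{gra}M$ and $\|\mathbf p-\mathbf q_{n+1}\|^2+2\langle\mathbf p-\mathbf q_{n+1}\mid\mathbf d_n\rangle\le\|\mathbf p-\mathbf q_n\|^2$. Hence (2.8) yields

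$$\sum_i\omega_iV(T_i\mathbf p-\mathbf q_{n+1})\le\|\mathbf p-\mathbf q_n\|^2+(m-2)\|X\mathbf p-X\mathbf q_{n+1}\|^2+2\delta_n\|T\mathbf p-\mathbf p\|.$$

Put $\mathbf p=\widehat{\mathbf p}_n$ and take expectations. By (2.4), Minkowski's inequality and $\|S\mathbf d_n\|\le\delta_n$,

$$D_{n+1}+\sigma b_{n+1}^2\le D_n+(m-2)(b_n+\delta_n)^2+2\underline\omega^{-1}\delta_n(b_n+b_{n+1}+\delta_n).$$

By Young's inequality, the right side is at most $D_n+(\sigma-\kappa)b_n^2+\frac\kappa4(b_n^2+b_{n+1}^2)+C\delta_n^2$, with $C$ independent of $n$. Summing, we obtain

$$D_N+\frac\kappa2\sum_{n<N}b_n^2\le D_0+\sigma b_0^2+C\sum_{n<N}\delta_n^2.\tag{2.11}$$

By Theorem 2.6, $(\mathbf d_n)$ has a limit $\mathbf v$.

Suppose that $\mathbf v=\mathbf 0$. Then the Cesàro means of $b_n^2$ tend to $0$, and by (2.4) so do those of $\mathsf E\|T\widehat{\mathbf p}_n-\widehat{\mathbf p}_n\|^2$. These numbers are convex combinations of the numbers $\mathsf E\|T\mathbf p_l-\mathbf p_l\|^2$, $l\ge1$. Since $\gamma_l\le(m+1)\mathsf E\|T\mathbf p_l-\mathbf p_l\|^2$, we get $\inf_l\gamma_l=0$.

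Suppose that $\mathbf v\ne\mathbf 0$, and fix $R>0$. Since $\mathbf q_n/n\to\mathbf v$ and $D_n=O(n)$, Chebyshev's inequality gives $\mathsf P(\|\widehat{\mathbf p}_n\|\le R)=O(1/n)$. For large $k$ and $n=\lceil\rho k\rceil$, we have $\mathsf P(k_n=k+1)\ge c/\sqrt k$ with $c>0$. This is the de Moivre–Laplace estimate if $\rho>1$, and it is trivial if $\rho=1$. By independence,

$$\mathsf P(\|\mathbf p_{k+1}\|\le R)\le\frac{\mathsf P(\|\widehat{\mathbf p}_n\|\le R)}{\mathsf P(k_n=k+1)}=O(k^{-1/2}).\qquad\square$$

We can now prove our main result.

**Theorem 2.8** *Let $z\in\mathcal H$, let $(A_i)_{i\in I}$ be maximal monotone operators on $\mathcal H$ with sum $A$, and run (1.1) with a control satisfying Assumption 2.2.*

(i) *If $z\in\operatorname{ran}(\mathrm{Id}+A)$, then $x_n\to J_Az$ almost surely and in mean square. More precisely, for every $\mathbf q\in\operatorname{zer}M$,*

$$\sum_{n\ge1}\mathsf E\|x_n-J_Az\|^2\le\frac{\mathsf EV(\mathbf p_1-\mathbf q)}{\rho\kappa}\le\frac{V(\mathbf q)}{\rho\kappa\underline\omega}.\tag{2.12}$$

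*Moreover, almost surely, $(\mathbf p_n)$ converges weakly to a point of $\operatorname{zer}M$.*

(ii) *If $z\notin\operatorname{ran}(\mathrm{Id}+A)$, then $\sum_{i\ne j}\|p_{i,n}\|\to+\infty$ in probability for every $j\in I$.*

*Proof.* (i): Let $\mathbf q\in\operatorname{zer}M$. By (2.5) and (2.8), for $n\ge1$,

$$\mathsf E\big(V(\mathbf p_{n+1}-\mathbf q)\mid i_0,\dots,i_{n-1}\big)\le V(\mathbf p_n-\mathbf q)-\rho\kappa\|x_n-J_Az\|^2.\tag{2.13}$$

This gives the first inequality in (2.12). The second follows from (2.8) with $\mathbf p=\mathbf u=\mathbf 0$. In particular, $\sum_n\|x_n-J_Az\|^2<+\infty$ almost surely.

By (2.2) and (2.4), $\mathsf E\|T\mathbf p_n-\mathbf p_n\|^2\le\underline\omega^{-2}\mathsf E\|x_{n+1}-x_n\|^2$ for $n\ge1$. This is summable, so $T\mathbf p_n-\mathbf p_n\to\mathbf 0$ almost surely. By (2.3), the set $M(T\mathbf p)$ contains $(\omega_iS(T\mathbf p-T_i\mathbf p))_{i\in I}$, whose norm is at most $\|T\mathbf p-\mathbf p\|$. Hence, almost surely, all weak sequential cluster points of $(\mathbf p_n)$ lie in $Z=\mathcal Y\cap\operatorname{zer}M$, where $\mathcal Y$ is the closed span of the countably many possible iterates.

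By (2.13), $V(\mathbf p_n-\mathbf q)$ is a nonnegative supermartingale. Since $Z$ is separable, it follows that, almost surely, $(\mathbf p_n)$ is bounded and $V(\mathbf p_n-\mathbf q)$ converges for all $\mathbf q\in Z$ simultaneously. Opial's lemma for the Hilbertian norm $\sqrt V$ now gives weak convergence.

(ii): Let $B_R$ be the closed ball of $\mathcal H^m$ with center $\mathbf 0$ and radius $R$. It suffices to prove that

$$(\forall R>0)\qquad\nu_n(B_R)\to0.\tag{2.14}$$

Indeed, $\omega_j\mathsf P(T_j\mathbf p_n\in B_R)\le\nu_n(B_R)$, and $T_j\mathbf p$ is a Lipschitz function of $(p_i)_{i\ne j}$.

By (2.6) and Proposition 2.7, we may assume that $\inf_l\gamma_l=0$. Proposition 2.5 then shows that, for every Lipschitz function $\varphi$,

$$\nu_n(U\varphi-\varphi)=\rho^{-1}\big(\nu_{n+1}(\varphi)-\nu_n(\varphi)\big)\to0.\tag{2.15}$$

Fix $R>0$, and choose $C\ge1$ such that $\|T\mathbf p\|\le C(1+\|\mathbf p\|)$ for all $\mathbf p$. For $\lambda>0$, let $\mathbf q=J_{M/\lambda}\mathbf 0$ and $t=\|\mathbf q\|$, so that $-\lambda\mathbf q\in M\mathbf q$. Then $t\to+\infty$ as $\lambda\downarrow0$, since otherwise a weak cluster point would be a zero of $M$. Take $\lambda$ so small that $t\ge2C(1+R)$, and consider the Lipschitz function

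$$\varphi=\min\{V(\cdot-\mathbf q),\,4(m+1)t^2\}.$$

Where $\varphi(\mathbf p)=4(m+1)t^2$, we have $(U\varphi-\varphi)(\mathbf p)\le0$. This covers all $\mathbf p$ with $\|\mathbf p\|\ge\beta t$, where $\beta=1+2\sqrt{m+1}$. At every other point, and in particular on $B_R$, (2.8) gives

$$(U\varphi-\varphi)(\mathbf p)\le2\lambda\langle T\mathbf p-\mathbf q\mid\mathbf q\rangle\le2\lambda t(\|T\mathbf p\|-t).$$

The last expression is at most $-\lambda t^2$ on $B_R$, at most $0$ if $\|\mathbf p\|\le t/(2C)$, and at most $2C\beta\lambda t^2$ if $\|\mathbf p\|\le\beta t$. With $G_t=\{\mathbf p: t/(2C)<\|\mathbf p\|<\beta t\}$, we therefore have

$$U\varphi-\varphi\le\lambda t^2\big(2C\beta\,1_{G_t}-1_{B_R}\big).$$

By (2.15), $\nu_n(B_R)\le2C\beta\,\nu_n(G_t)+o(1)$. Given $N$, choose $N$ values of $\lambda$ whose annuli $G_t$ are pairwise disjoint, and add the corresponding inequalities. This gives $\limsup_n\nu_n(B_R)\le2C\beta/N$, and (2.14) follows. □

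**Remark 2.9** Take $m=2$, $\omega_1=\omega_2=1/2$, $\rho=2$, and a fixed $i_0$. The control is then deterministic and alternating, so Theorem 2.8 contains both parts of Theorem 1.2.

**Remark 2.10** For independent uniform indices, (2.13) also holds at $n=0$, with $\rho=1$ and $\kappa=2$. Thus, for $\mathbf q\in\operatorname{zer}M$,

$$\sum_{n\ge0}\mathsf E\|x_n-J_Az\|^2\le\frac m2\Big(\|z-J_Az\|^2+\sum_i\|q_i\|^2\Big).$$

Equality holds when the $A_i$ are bounded skew linear operators. Indeed, (2.9) then turns (2.13) into an equality. Moreover, $\mathbf p_n\to\mathbf q$ in mean square, because $p_{i,n}-q_i=(\mathrm{Id}+A_i)(XT_i\mathbf p_n-J_Az)-(x_n-J_Az)$.

## 3 The rate of convergence

The errors in (2.12) need not decrease, so their summability gives no rate for an individual iterate. Proposition 2.5 supplies the missing regularity.

**Theorem 3.1** *In the setting of Theorem 2.8(i), set $a_n=\mathsf E\|x_n-J_Az\|^2$ and $\Delta_k=\sum_{n\ge k}a_n$. Then*

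$$a_{n+1}\le\frac{8\Delta_k}{\sqrt{\kappa\underline\omega\,(n-k+1)}}\qquad(1\le k\le n).\tag{3.1}$$

*In particular, $a_n=o(n^{-1/2})$.*

*Proof.* We have $V(\mathbf p_{l+1}-\mathbf p_l)=(\omega_{i_l}^{-1}+\sigma)\|x_{l+1}-x_l\|^2$, so $\gamma_l\le4(a_l+a_{l+1})/\underline\omega$. Hence some $l\in\{k,\dots,n\}$ satisfies

$$\gamma_l\le\frac{8\Delta_k}{\underline\omega\,(n-k+1)}.$$

Set $c_j=((1-\rho^{-1})a_j+\rho^{-1}a_{j+1})^{1/2}$. Then $\sum_{j\ge k}c_j^2\le\Delta_k$. By (2.6), the $L^2$ norms of $X\mathbf r_j-J_Az$ and $X\mathbf r_j'-J_Az$ in Proposition 2.5 are $c_j$ and $c_{j+1}$. Thus $\sum_{j\ge l}(c_j-c_{j+1})^2\le\gamma_l/(\rho\kappa)$. By the Cauchy–Schwarz inequality,

$$a_{n+1}\le\rho c_n^2=\rho\sum_{j\ge n}(c_j-c_{j+1})(c_j+c_{j+1})\le2\sqrt{\rho\gamma_l\Delta_k/\kappa}.$$

Since $\rho\le2$, this gives (3.1). For the last assertion, take $k=\lceil n/2\rceil$. □

All our examples use the following change of variables.

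**Remark 3.2** Let the $B_i$ be maximal monotone with $0\in B_i0$, and let $\mathbf e_0\in\mathcal H^m$ be arbitrary. Set $A_ix=B_ix-e_{i,0}$ and $z=-\sum_ie_{i,0}$. Then $J_Az=0$. The vectors $\mathbf e_n=\mathbf p_n+\mathbf e_0$ satisfy $x_n=-\sum_ie_{i,n}$ and obey the recursion (1.1) with $B_i$ in place of $A_i$. We call this the *homogeneous iteration started at $\mathbf e_0$*. If $B_i=0$ and $e_{i,0}=0$, the steps with index $i$ have no effect.

The next result shows that the order in Theorem 3.1 is optimal for each admissible control, including the alternating control of Theorem 1.2.

**Theorem 3.3** *Fix a control satisfying Assumption 2.2 and positive numbers $\varepsilon_n\to0$. There are maximal monotone operators $(A_i)_{i\in I}$ on $\ell^2(\mathbb N)$ and a point $z\in\operatorname{ran}(\mathrm{Id}+A)$ such that*

$$\sup_n\ \varepsilon_n^{-1}\sqrt n\ \mathsf E\|x_n-J_Az\|^2=+\infty.$$

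*Proof.* Let $(Gu)(k)=(u(k)+u(k+1))/2$, and let $P$ be the projector onto coordinate $0$. The maps $\mathrm{Id}-G$ and $P$ are firmly nonexpansive, so we may define $B_1$ and $B_2$ by $J_{B_1}=\mathrm{Id}-G$ and $J_{B_2}=P$. Set $B_i=0$ for $i\ge3$. For $u\in\ker P$, start the homogeneous iteration at $(-u,u,0,\dots,0)$. Index $1$ replaces $e_1$ with $-Ge_2$, and index $2$ replaces $e_2$ with $-(\mathrm{Id}-P)e_1$.

Let $N_n$ count the times $k<n$ at which $i_k=1$ and the latest earlier index from $\{1,2\}$, if there is one, is $2$. Then $Pe_{2,n}=0$ and $-e_{1,n}=(G(\mathrm{Id}-P))^{N_n}u$. Hence $x_n(0)=\frac12(G^{N_n-1}u)(1)$ if $N_n\ge1$, and $x_n(0)=0$ otherwise. It follows that

$$\ell_n(u):=\mathsf E\,x_n(0)=\tfrac12\mathsf E\,u(Y_n),$$

where $Y_n=0$ if $N_n=0$, and otherwise $Y_n-1$ is conditionally binomial with parameters $N_n-1$ and $1/2$.

The control is a finite irreducible chain, so the times counted by $N_n$ form a delayed renewal process whose increments have finite variance. Consequently $(N_n-\alpha n)/\sqrt n$ is bounded in probability for some $\alpha>0$, and so is $(Y_n-\alpha n/2)/\sqrt n$. For large $n$ there is therefore a set $W$ of $O(\sqrt n)$ positive integers with $\mathsf P(Y_n\in W)\ge1/2$.

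Testing $\ell_n$ on $1_W$ gives $\|\ell_n\|^2\ge c/\sqrt n$ for large $n$, with $c>0$. By the uniform boundedness principle, some $u\in\ker P$ satisfies $\sup_n\varepsilon_n^{-1}\sqrt n\,|\ell_n(u)|^2=+\infty$. Finally, $|\ell_n(u)|^2\le\mathsf E\|x_n\|^2$. □

## 4 Periodic and other controls

We now drop Assumption 2.2. The passage from two blocks to three is known to destroy the convergence of the cyclic alternating direction method of multipliers [7]. For (1.1) with general monotone operators, the failure affects every periodic order, including back-and-forth sweeps. Complex spaces are regarded as real Hilbert spaces, and $\mathrm i$ is the imaginary unit.

**Theorem 4.1** *Let $m\ge3$, and let $(i_n)$ be a deterministic periodic control in which every index occurs. There are affine monotone maps $A_i\colon\mathcal H\to\mathcal H$ on a Euclidean space and a point $z\in\operatorname{ran}(\mathrm{Id}+A)$ for which (1.1) gives $\|x_n\|\to+\infty$.*

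*Proof.* We use Remark 3.2, with $B_i=0$ and $e_{i,0}=0$ for $i\ge4$. These indices have no effect, and neither do immediate repetitions. We may thus assume that $m=3$ and that the control extends to a sequence $(i_n)_{n\in\mathbb Z}$ with least period $N$ and $i_{n+1}\ne i_n$. Set

$$Z_i=\{n:i_n=i\},\qquad\tau_i(n)=\max\{k\in Z_i:k\le n\},\qquad n^-=\tau_{i_n}(n-1).$$

To a sequence $(u_n)_{n\in\mathbb Z}$ we associate $y_n=-\sum_iu_{\tau_i(n)}$, so that

$$y_n+u_n=y_{n-1}+u_{n^-}.\tag{4.1}$$

If $u_n=B_{i_n}y_n$ for all $n$, then the homogeneous iteration started at $(u_{\tau_i(-1)})_i$ gives $x_{n+1}=y_n$. It therefore suffices to find such a sequence, with monotone linear maps $B_i$, for which $\|y_n\|\to+\infty$.

If each index is always followed by the same index, the control is cyclic. In this case take $\zeta=(-5+19\mathrm i)/20$ and $u_n=\zeta^{-n}\in\mathbb C$. Then $y_n=\beta u_n$, where $\beta=-(1+\zeta+\zeta^2)$. Since $|\zeta|<1$ and $\operatorname{Re}\beta=9/100>0$, each $B_i$ can be taken to be multiplication by $1/\beta$.

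From now on we assume, after relabeling, that $3$ is followed sometimes by $1$ and sometimes by $2$.

*Step 1: a criterion for divergence.* Let $F$ be the space of $N$-periodic complex sequences, with $\langle f,g\rangle=\sum_{n=0}^{N-1}f(n)\overline{g(n)}$. Let $F_i$ consist of those that vanish off $Z_i$. Write $1_i$ for the indicator of $Z_i$, and $f_i=1_if$. For $s\in\mathbb C$, define $L_s\colon F\to F$ by

$$(L_sf)(n)=-\sum_ie^{s(\tau_i(n)-n)}f(\tau_i(n)).$$

Thus $u_n=e^{sn}f(n)$ corresponds to $y_n=e^{sn}(L_sf)(n)$. Suppose that there are $\varepsilon\in\mathbb R$ and $f^1,\dots,f^d\in F$ such that, for $s=\mathrm i\varepsilon$,

$$(\forall i)(\forall c\in F_i\smallsetminus\{0\})\qquad\operatorname{Re}\sum_{k=1}^d\langle L_sf^k,c\rangle\overline{\langle f^k,c\rangle}>0.\tag{4.2}$$

By continuity, (4.2) persists for $s=\delta+\mathrm i\varepsilon$ with some $\delta>0$. Fix this $s$, and set $u_n=e^{sn}(f^k(n))_k\in\mathbb C^d$.

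By (4.2), the assignment $(\langle L_sf^k,c\rangle)_k\mapsto(\langle f^k,c\rangle)_k$, for $c\in F_i$, is a well-defined monotone linear map $C_i$ on a subspace of $\mathbb C^d$. For $n\in Z_i$ it sends $y_n$ to $u_n$, and $y_n\ne0$. If $P_i$ is the projector onto that subspace, then

$$B_i=C_iP_i-(C_iP_i)^*(\mathrm{Id}-P_i)$$

is a monotone linear extension of $C_i$. Since $\|y_{n+N}\|=e^{\delta N}\|y_n\|$, the theorem follows.

It remains to derive a contradiction from the assumption that no such $\varepsilon$ and $f^1,\dots,f^d$ exist.

*Step 2: separation.* For each real $\varepsilon$, the triples of Hermitian forms occurring in (4.2) make up a convex cone. By assumption it misses the open cone of positive definite triples. Separating the two cones gives a positive semidefinite operator $\Lambda_\varepsilon$ on $F$, of norm $1$ and leaving each $F_i$ invariant, such that

$$(\forall f\in F)\qquad\operatorname{Re}\langle\Lambda_\varepsilon L_{\mathrm i\varepsilon}f,f\rangle\le0.\tag{4.3}$$

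From now on $\varepsilon\downarrow0$ along a sequence for which $\Lambda_\varepsilon\to\Lambda$. Then $\Lambda\ne0$. We will show that $\mathcal K=\ker\Lambda$ equals $F$.

The space $\mathcal K$ is invariant under multiplication by each $1_i$. By (4.3), $\Lambda L_0+L_0^*\Lambda$ is negative semidefinite. Its quadratic form vanishes on $\mathcal K$, so it annihilates $\mathcal K$, and therefore $L_0\mathcal K\subset\mathcal K$. Since $L_0f_i=-f\circ\tau_i$, we obtain

$$f\in\mathcal K\quad\Rightarrow\quad f\circ\tau_i\in\mathcal K\qquad(i=1,2,3).\tag{4.4}$$

*Step 3: test sequences.* Fix an index $j$, real numbers $(a_i)_{i\ne j}$, and $h\in F_j$. Define $g_\varepsilon\in F$ by $g_\varepsilon=a_i$ on $Z_i$ for $i\ne j$, and

$$g_\varepsilon(n)=e^{-\mathrm i\varepsilon}a_{i_{n-1}}+e^{\mathrm i\varepsilon(n^--n)}h(n^-)-h(n)\qquad(n\in Z_j).$$

For small $\varepsilon>0$ we have $e^{\mathrm i\varepsilon N}\ne1$, so the system

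$$f(n)-e^{\mathrm i\varepsilon(n^--n)}f(n^-)=e^{-\mathrm i\varepsilon}g_\varepsilon(n-1)-g_\varepsilon(n)\qquad(n\in\mathbb Z)$$

has a unique solution $f\in F$, and $f_j=h$. In terms of $u_n=e^{\mathrm i\varepsilon n}f(n)$ and $w_n=e^{\mathrm i\varepsilon n}g_\varepsilon(n)$, the system reads $u_n-u_{n^-}=w_{n-1}-w_n$. By (4.1), $w_n-y_n$ is constant. A shift by $N$ multiplies it by $e^{\mathrm i\varepsilon N}$, so it vanishes. Hence $L_{\mathrm i\varepsilon}f=g_\varepsilon$.

Summing the increments of $u$ along $Z_i$ over one period gives, for $n\in Z_i$,

$$(1-e^{-\mathrm i\varepsilon N})f(n)=\eta_i+O(\varepsilon),\qquad\text{where}\quad\eta_i=\sum_{k\in Z_i\cap[0,N)}\big(g_0(k-1)-g_0(k)\big).$$

Thus $f(n)=\eta_i/(\mathrm i\varepsilon N)+O(1)$, and (4.3) becomes

$$\operatorname{Re}\langle\Lambda_\varepsilon g_\varepsilon,h\rangle+\sum_{i\ne j}\Big(\frac{a_i\operatorname{Im}\eta_i}{\varepsilon N}\langle\Lambda_\varepsilon1_i,1_i\rangle+O(\|\Lambda_\varepsilon1_i\|)\Big)\le0.\tag{4.5}$$

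We apply (4.5) twice. First take $j=3$, $a_1=1$, $a_2=-1$ and $h=-\mathrm i\psi$, where $\psi$ is the indicator of $\{n\in Z_3:i_{n+1}=1\}$. Since $\psi$ is not constant on $Z_3$,

$$\operatorname{Im}\eta_1=-\operatorname{Im}\eta_2=\sum_{n\in Z_3\cap[0,N)}\psi(n)\big(\psi(n)-\psi(n^-)\big)>0.$$

Multiplying (4.5) by $\varepsilon$ and passing to the limit gives $1_1,1_2\in\mathcal K$. By (4.4), the constant sequence $1_1\circ\tau_1$ lies in $\mathcal K$, so $1_3\in\mathcal K$ as well. In particular, $\Lambda_\varepsilon1_i\to0$ for every $i$.

Next let $\{j,k,l\}=\{1,2,3\}$, and let $\chi_{jl}$ be the indicator of $\{n\in Z_j:i_{n-1}=l\}$. Take $h=\chi_{jl}$, $a_k=0$ and $a_l=t\in\mathbb R$. The $\eta_i$ are now real. In the limit, (4.5) shows that $t\langle\Lambda\chi_{jl},\chi_{jl}\rangle$ is bounded above independently of $t$. Hence

$$\chi_{jl}\in\mathcal K.\tag{4.6}$$

*Step 4: shift invariance.* Let $\{j,k,l\}=\{1,2,3\}$ and $\mathcal K_l=\mathcal K\cap F_l$. By (4.4), the map

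$$\Gamma g=(g-g\circ\tau_l\circ\tau_k)_l$$

sends $\mathcal K_l$ into itself. If the index $j$ is erased from the control, then $\tau_l\circ\tau_k$ takes each occurrence of $l$ to the end of the preceding run of $l$'s. It follows that $\ker\Gamma=\mathbb C1_l$. Moreover, $\Gamma g=1_l$ is impossible, since iterating this relation would make $g$ unbounded. Counting dimensions gives

$$\mathcal K_l=\Gamma(\mathcal K_l)\oplus\mathbb C1_l.$$

By treating the cases $i_{n-1}=l$ and $i_{n-1}=k$ separately, we find that

$$(\Gamma g)(n-1)=g(\tau_l(n))-g(\tau_l(\tau_k(n)))\qquad(n\in Z_j).$$

With (4.4) and (4.6), this shows that $1_j\,f(\cdot-1)\in\mathcal K$ for every $f\in\mathcal K_l$ and $j\ne l$. Also $1_l\,f(\cdot-1)=0$. Therefore $\mathcal K$ is invariant under the shift $f\mapsto f(\cdot-1)$.

Since $\mathcal K$ contains the constants and is invariant under the shift and under multiplication by each $1_i$, it contains all the products

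$$n\mapsto\prod_{r=0}^{N-1}1_{j_r}(n-r),\qquad j_0,\dots,j_{N-1}\in\{1,2,3\}.$$

As $N$ is the least period, these include the indicator of every residue class modulo $N$. Hence $\mathcal K=F$, which contradicts $\Lambda\ne0$. □

Randomness by itself does not ensure convergence.

**Example 4.2 (random reshuffling)** Let the control be a concatenation of independent uniform permutations of $I$, with $m\ge3$. On $\mathbb C$, let every $B_i$ be multiplication by $-\mathrm i\tan(\pi/m)$. Its resolvent is multiplication by $\theta=\cos(\pi/m)e^{\mathrm i\pi/m}$. Start the homogeneous iteration at $\mathbf e_0=(1,\dots,1)$.

The expected matrix of one sweep commutes with permutations, so $\mathbf e_0$ is an eigenvector, say with eigenvalue $\lambda$. Hence $\mathsf Ex_{km}=-m\lambda^k$. During the first sweep, $x_0=-m$ and $x_{n+1}=\theta(x_n+1)$. Therefore

$$\lambda=\theta^m-\frac{\mathrm i}{m}\cot\Big(\frac\pi m\Big)(1-\theta^m)\ \longrightarrow\ -1-\frac{2\mathrm i}{\pi}\qquad(m\to\infty).$$

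For every sufficiently large $m$, we thus have $|\lambda|>1$ and $\mathsf E|x_{km}|\to+\infty$ as $k\to\infty$.

**Example 4.3 (biased sampling)** Sample the indices independently, with $\omega_m=1/2$ and $\omega_i=1/(2m-2)$ for $i<m$. On $\mathbb C$, let $B_m$ be multiplication by $\mathrm i$, and let the other $B_i$ be multiplication by $-\mathrm i$. Write $\theta=(1+\mathrm i)/2$, $u=e_m$, $t=\sum_{i<m}e_i$ and $x=-t-u$. Index $i<m$ replaces $(x,e_i)$ with $(\theta(x+e_i),\bar\theta(x+e_i))$, and index $m$ replaces $(x,u)$ with $(-\bar\theta t,-\theta t)$. Set

$$Q(\mathbf e)=\sum_{i<m}|e_i|^2+|x|^2+\tfrac45|u|^2+\operatorname{Re}(c\,x\bar u),\qquad c=\frac{6+2\mathrm i}{5}.$$

Using $c(2-\theta)=2$, we find that twice the expected increment of $Q$ in one step is

$$\tfrac1{10}|t|^2+\tfrac15|u|^2+\frac{\operatorname{Re}(2x\bar t+c\,\theta\,t\bar u)}{m-1}.$$

For large $m$ this is nonnegative for all $t$ and $u$. Starting at $(1,-1,0,\dots,0)$, we then have $\mathsf EQ(\mathbf e_n)\ge2$ for all $n$. If $(x_n)$ converged to $J_Az=0$ in mean square, then $(\mathbf e_n)$ would converge to $\mathbf 0$ in mean square, as in Remark 2.10. This is impossible. Thus condition (2.1) cannot be omitted from Theorem 2.8.

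**Remark 4.4** We have not determined whether the threshold in (2.1) is optimal, whether the blow-up in Theorem 2.8(ii) is almost sure, or whether some aperiodic deterministic control works for all maximal monotone operators when $m\ge3$.
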